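# The Optimal Complexity of Lagrangian Hessian Methods for Equality Constrained Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** The worst-case complexity of equality constrained nonconvex optimization is studied, without a constraint qualification, for methods that obtain constraint curvature through the Hessian of the Lagrangian. Existing two-phase methods reach optimality tolerance $\epsilon$ and feasibility tolerance $\delta$ in $O(\epsilon^{-3/2}\delta^{-1/2})$ evaluations. An algorithm is given that passes the same termination test in $O(\epsilon^{-3/2}+\epsilon^{-4/3}\delta^{-1/3})$ evaluations for $\epsilon^2\le\delta\le1$. A matching lower bound, valid for randomized algorithms, is proved for $\epsilon\le\delta\le\sqrt\epsilon$. With equal tolerances the complexity is therefore $\Theta(\epsilon^{-5/3})$, strictly between the unconstrained rate $\epsilon^{-3/2}$ and the previous bound $\epsilon^{-2}$. For the weaker relative KKT test, which allows any multiplier, $\Omega(\epsilon^{-8/5})$ evaluations are still required. For either test with $\delta=\epsilon^a$, the unconstrained rate is attainable if and only if $a\le1/2$.

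## 1. Introduction

This paper asks how many evaluations a second-order method needs to find an approximate stationary point of an equality constrained problem. Without constraints, the answer is of order $\epsilon^{-3/2}$ [3, 14]. With constraints, sequential quadratic optimization (SQP), trust funnel, penalty, and augmented Lagrangian methods all use the same information. They evaluate the functions, their first derivatives, and the Hessian of the Lagrangian at a multiplier of their choice. We study the limits of this information.

Cartis, Gould, and Toint [5] gave a two-phase cubic regularization method that needs no constraint qualification and takes $O(\epsilon^{-3/2}\delta^{-1/2})$ evaluations. Curtis, Robinson, and Samadi [6] sought guarantees of this kind for methods closer to SQP. Building on the trust funnel of [9], they designed a first phase that also works on the objective, and a trust region second phase with the same bound as in [5]. They noted that this bound is $O(\epsilon^{-2})$ when $\delta=\epsilon$, whereas affine constraints permit $O(\epsilon^{-3/2})$.

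Better exponents have since been obtained in other settings. Dimou and O'Neill [7] reach $O(\epsilon^{-3/2})$ under a linear independence constraint qualification. Hinder and Ye [11] reach $O(\epsilon^{-7/4})$ for inequality constraints with a strictly feasible point. Unscaled termination tests are treated in [2], and lower bounds in a model with exact projections appear in [10]. These results do not determine whether the bound of [5, 6] is optimal, or whether an SQP-type method can attain the unconstrained rate for general equality constraints.

We answer both questions negatively and find the optimal rate. The table gives the bounds for $\epsilon\le\delta\le c\sqrt\epsilon$, where $c>0$ is an absolute constant. Both tests are defined in §1.3.

| Test | Bound in [5, 6] | New upper bound | New lower bound |
|---|---|---|---|
| (A) termination test of [5, 6] | $\epsilon^{-3/2}\delta^{-1/2}$ | $\epsilon^{-4/3}\delta^{-1/3}$ | $\epsilon^{-4/3}\delta^{-1/3}$ |
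| (B) relative KKT, any multiplier | $\epsilon^{-3/2}\delta^{-1/2}$ | $\epsilon^{-4/3}\delta^{-1/3}$ | $\epsilon^{-7/5}\delta^{-1/5}$ |

Several ingredients come from earlier work. Objective targets are taken from [5]. Turning the failure of a fast local method into a descent step follows [4], and exploiting third-order structure with second-order information is related to [13]. Randomly rotated chains, flat switching functions, and radial confinement follow [3]. The quartic chain in §4.3 is of the type used in [1, 12]. Bounding the information that adaptive queries extract from a noisy planted object follows [15].

### 1.1. Organization

The algorithm is presented in §2 and analyzed in §3. The lower bounds are proved in §4. Limitations and open questions are discussed in §5.

### 1.2. Notation

Vector norms are Euclidean. Linear and multilinear maps carry the induced norms, and $\|\cdot\|_F$ is the Frobenius norm. The entrywise product is written $\circ$. The letter $C$ denotes a positive absolute constant that may change from line to line. Constants in $O(\cdot)$ and $\Omega(\cdot)$ are also absolute.

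### 1.3. Preliminaries

For $f:\mathbb R^N\to\mathbb R$ and $c:\mathbb R^N\to\mathbb R^M$, consider
$$\min_x f(x)\quad\text{s.t.}\quad c(x)=0.$$
Write $F=(f,c)$, $g=\nabla f$, and $J=Dc$.

**Assumption 1.1.** The map $F$ is twice continuously differentiable. For all $x$ and $x'$, $\|D^2F(x)\|\le1$ and $\|D^2F(x)-D^2F(x')\|\le\|x-x'\|$.

Other Lipschitz constants reduce to these by scaling $x$ and $F$. Let $\mathcal P(\delta)$ be the class of problems, of any dimensions, that satisfy Assumption 1.1 and have a starting point $x_0$ with
$$c(x_0)=0,\qquad\|DF(x_0)\|\le1,\qquad f(x)\ge f(x_0)-1\ \text{ whenever }\ \|c(x)\|\le\delta.$$

An *evaluation* at $(x,y)$ returns $F(x)$, $DF(x)$, $\nabla^2f(x)$, and $\sum_iy_i\nabla^2c_i(x)$. An algorithm chooses each query, and its output, as a measurable function of the earlier answers and a random seed. Its queries and arithmetic are otherwise unrestricted.

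Both termination tests ask for a unit vector $(y_0,y)\in\mathbb R^{1+M}$ with
$$\|y_0g(x)+J(x)^Ty\|\le\epsilon.$$

- **Test (A)** requires in addition that $c(x)=sy$ for some $s\in(0,\delta]$.
- **Test (B)** requires in addition only that $\|c(x)\|\le\delta$.

Test (A) says that, for some target $t$, the residual $r=(f-t,c)$ satisfies $0<\|r(x)\|\le\delta$ and $\|Dr(x)^Tr(x)\|\le\epsilon\|r(x)\|$. This is the phase 2 termination test of [5, 6]. It implies (B), which for $y_0\ne0$ is their relative KKT condition. Unlike (B), test (A) is not made trivial by listing a constraint twice.

Let $\mathcal K_A(\epsilon,\delta)$ be the least number of evaluations with which some algorithm passes (A) with probability greater than $1/2$ on every problem in $\mathcal P(\delta)$. Define $\mathcal K_B$ in the same way. Then $\mathcal K_B\le\mathcal K_A$, and both are nonincreasing in $\delta$.

## 2. A Funnel Algorithm with Reflected Steps

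The algorithm repeatedly calls a subroutine that brings the norm of a residual from at most a funnel radius $\rho$ to at most $\rho/2$. The residual $r$ is either $c$ or $(f-t,c)$. Let $\Phi=\frac12\|r\|^2$. Its Hessian $Dr^TDr+\sum_ir_i\nabla^2r_i$ is available from two evaluations.

Cubic regularization treats the entire third-order term of $\Phi$ as an error. The dominant part of that term, however, is an odd function of the step. If it obstructs descent in one direction, then it produces descent in another. The steps below exploit this.

### 2.1. Step computation

Given $\epsilon\in(0,1]$ and $\rho\ge\epsilon^2/4$, set
$$h=\tfrac14\min\{\epsilon^{1/2},(\epsilon\rho)^{1/3}\},\qquad\lambda=\epsilon\rho/h,\qquad\theta=\epsilon\rho h=\lambda h^2,\qquad\kappa=10^{-3}.$$
Then $\epsilon\le2\sqrt\rho$ and $h\le\sqrt\rho/3$, and one checks that
$$h\le\tfrac14,\qquad5\rho h^3+4h^4\le\theta,\qquad\theta+\rho h^2\le\rho^2.\tag{2.1}$$
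An iteration starts at a point $x$ with $\rho/2<\|r(x)\|\le\rho$. Put $H=\nabla^2\Phi(x)$. There are three types of iteration.

#### 2.1.1. C-iteration

If $H$ has a unit eigenvector $e$ with eigenvalue below $-\lambda$, then the trial steps are $\pm he$.

Otherwise $H+2\lambda I\succeq\lambda I$, and we define
$$s(\xi)=\theta^{1/2}(H+2\lambda I)^{-1/2}\xi,\qquad\varphi(\xi)=\frac{\Phi(x+s(\xi))-\Phi(x)+\lambda\|s(\xi)\|^2}{\theta}.$$
Note that $\nabla^2\varphi(0)=I$ and $\Phi(x+s(\xi))\le\Phi(x)+\theta\varphi(\xi)$.

#### 2.1.2. G-iteration

If $\|\nabla\varphi(0)\|>\kappa$, let $u=-\nabla\varphi(0)/\|\nabla\varphi(0)\|$. The trial steps are the short step $s(\kappa u/2)$ and the reflected step $s(-u)$.

#### 2.1.3. N-iteration

If $\|\nabla\varphi(0)\|\le\kappa$, then Newton's method is applied to $\varphi$ from $\xi_0=0$. Stage $i=0,1,\dots$ proceeds as follows.

1. If $\|\nabla\Phi\|\le\epsilon\|r\|$ at $x+s(\xi_i)$, declare this point *stationary* and stop.
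2. Set $d_i=-\nabla^2\varphi(\xi_i)^{-1}\nabla\varphi(\xi_i)$, $\xi_{i+1}=\xi_i+d_i$, and $D_i=\nabla^2\varphi(\xi_{i+1})-\nabla^2\varphi(\xi_i)$.
3. If $\|D_i\|>2^{-i}/8$, *abandon* Newton's method. Let $u=d_i/\|d_i\|$, and let $e$ be a unit vector with $|e^TD_ie|=\|D_i\|$. The trial steps are $\pm s(u)$, $\pm s(\frac{u+e}2)$, and $\pm s(\frac{u-e}2)$.

### 2.2. Step acceptance

Unless a stationary point has been declared, the trial step that gives the least value of $\Phi$ is accepted.

### 2.3. Algorithm statement

The subroutine $\mathrm{Reduce}(r,x,\rho)$ performs these iterations while $\|r(x)\|>\rho/2$. The whole algorithm stops, and returns the point, as soon as a point is declared stationary.

> **Algorithm 1.** Given $x_0$, $\epsilon\in(0,1]$, and $\delta\in[\epsilon^2,1]$, set $x\leftarrow x_0$.
>
> *Phase 1.* While $\|c(x)\|>\delta/4$, set $x\leftarrow\mathrm{Reduce}(c,x,\|c(x)\|)$.
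>
> *Phase 2.* Set $t\leftarrow f(x)$. Then repeatedly set $t\leftarrow t-\delta/4$ and $x\leftarrow\mathrm{Reduce}((f-t,c),x,\delta/2)$.

The arithmetic per evaluation is a bounded number of matrix products and symmetric eigendecompositions.

## 3. Convergence and Complexity Analyses

Assumption 1.1 holds throughout this section. Fix an iteration, and write $A=Dr(x)$, $Q_s=D^2r(x+s)$, and $Q=Q_0$. Define $E$ by
$$\Phi(x+s)=\Phi(x)+\nabla\Phi(x)^Ts+\tfrac12s^THs+\tfrac12\langle As,Q(s,s)\rangle+E(s),\tag{3.1}$$
and let $\mathcal D=\{s:\|s\|\le h,\ \|As\|\le\rho\}$. Our first lemma shows that $E$ is small on $\mathcal D$, however large $A$ is.

**Lemma 3.1.** *If $s,s',p\in\mathcal D$ and $s-s'\in\tau\mathcal D$ with $\tau\ge0$, then $|p^T(\nabla^2E(s)-\nabla^2E(s'))p|\le\tau\theta$. Moreover, $|E|\le\theta/6$ on $\mathcal D$.*

*Proof.* Put $V(s)=Dr(x+s)-A$ and $b(s)=r(x+s)-r(x)-As$. Differentiating (3.1) twice gives
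$$\begin{aligned}p^T\nabla^2E(s)p={}&2\langle Ap,V(s)p-Q(s,p)\rangle+\|V(s)p\|^2\\&+\langle r(x)+As,(Q_s-Q)(p,p)\rangle+\langle b(s),Q_s(p,p)\rangle.\end{aligned}$$
On $\mathcal D$ we have $\|V(s)\|\le h$, $\|Q_s-Q\|\le h$, and $\|b(s)\|\le h^2/2$. The derivative of $V(s)p-Q(s,p)$ in $s$ is $(Q_s-Q)(\cdot,p)$, and the derivative of $b$ is $V$. Between $s$ and $s'$, the four terms therefore change by at most
$$2\rho h^3\tau,\qquad2h^4\tau,\qquad3\rho h^3\tau,\qquad(h^4+h^5/2)\tau.$$
The first claim follows from (2.1). The second follows by integration, since $E$, $\nabla E$, and $\nabla^2E$ vanish at zero. ∎

In the scaled variables this takes a simple form.

**Lemma 3.2.** *In a G-iteration or an N-iteration, $s(\xi)\in\|\xi\|\mathcal D$ and*
$$\varphi(\xi)=\nabla\varphi(0)^T\xi+\tfrac12\|\xi\|^2+T(\xi,\xi,\xi)+\hat E(\xi),$$
*where $T$ is a symmetric trilinear form. On the unit ball, $\nabla^2\hat E$ is $1$-Lipschitz and $|\hat E(\xi)|\le\|\xi\|^3/6$.*

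*Proof.* For $s=s(\xi)$ we have $s^T(H+2\lambda I)s=\theta\|\xi\|^2$, so $\|s\|\le h\|\xi\|$. By (2.1),
$$\|As\|^2\le s^THs+\rho\|s\|^2\le(\theta+\rho h^2)\|\xi\|^2\le\rho^2\|\xi\|^2.$$
Now apply (3.1) and Lemma 3.1 with $\hat E(\xi)=E(s(\xi))/\theta$. ∎

We abbreviate $T(\xi,\xi,\xi)$ to $T(\xi)$. The first two types of iteration always make progress.

**Lemma 3.3.** *A C-iteration or a G-iteration decreases $\Phi$ by at least $\kappa^2\theta/4$.*

*Proof.* In a C-iteration, $s=he$ has $s^THs<-\theta$. Hence $\|As\|^2\le\rho h^2$ and $\pm s\in\mathcal D$. The odd terms of (3.1) cancel in the average of $\Phi(x+s)$ and $\Phi(x-s)$. That average is therefore at most $\Phi(x)-\theta/2+\theta/6$.

In a G-iteration, let $\gamma=\|\nabla\varphi(0)\|$ and $\tau=\kappa/2<\gamma/2$. If $\varphi(-u)\le-1$, we are done. Otherwise Lemma 3.2 gives $T(u)<\gamma+5/3$, and so
$$\varphi(\tau u)\le-\gamma\tau(1-\tau^2)+\tau^2/2+2\tau^3\le-\tau^2.\qquad∎$$

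The next lemma shows that an abandoned N-iteration pays for all of its stages.

**Lemma 3.4.** *An N-iteration is well defined and has the following properties.*

1. *At every point $x+s(\xi_i)$, one has $\rho/4\le\|r\|\le2\rho$.*
2. *If it is abandoned at stage $i$, then it decreases $\Phi$ by at least $2^i\theta$.*
3. *It has $O(\log((2+\|A\|)/\epsilon))$ stages.*

*Proof.* Let $\kappa_i=4^{-i}\kappa$. If stage $i$ is reached, then the earlier tests in Step 3 give $\nabla^2\varphi(\xi_i)\succeq\frac34I$.

We prove by induction that $\|\nabla\varphi(\xi_i)\|\le\kappa_i$ whenever stage $i$ is reached. This holds for $i=0$. If it holds up to $i$, then $\|d_i\|\le2\kappa_i$ and $\|\xi_{i+1}\|\le3\kappa$. The Hessian of $T$ is linear in $\xi$, so Lemma 3.2 gives
$$\|\nabla^2\varphi(\xi_i+\tau d_i)-\nabla^2\varphi(\xi_i)-\tau D_i\|\le2\tau\|d_i\|\qquad(0\le\tau\le1).$$
If the iteration is not abandoned, integration yields
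$$\|\nabla\varphi(\xi_{i+1})\|\le\tfrac12\|D_i\|\|d_i\|+\|d_i\|^2\le\kappa_i/8+4\kappa_i^2\le\kappa_{i+1}.$$
This completes the induction. Part 1 follows because $s(\xi_i)\in3\kappa\mathcal D$ implies $\|r(x+s(\xi_i))-r(x)\|\le\rho/4$.

Suppose that the iteration is abandoned at stage $i$. Then $6|T(d_i,e,e)|\ge\|D_i\|-\|d_i\|$, so
$$|T(u,e,e)|\ge\frac16\Big(\frac{2^i}{16\kappa}-1\Big)\ge10\cdot2^i.$$
Since
$$6T(u,e,e)=8T\Big(\frac{u+e}2\Big)+8T\Big(\frac{u-e}2\Big)-2T(u),$$
one of the three vectors on the right has $|T|\ge\frac{10}3\,2^i$. All three lie in the unit ball. With the appropriate sign, that vector gives $\varphi\le\kappa+\frac12+\frac16-\frac{10}3\,2^i\le-2^i$. This proves part 2.

Finally, $\nabla\Phi(x+s(\xi_i))=\theta^{1/2}(H+2\lambda I)^{1/2}\nabla\varphi(\xi_i)-2\lambda s(\xi_i)$. As $\sqrt{\theta\lambda}=\lambda h=\epsilon\rho$, its norm is at most
$$\kappa\epsilon\rho\Big(4^{-i}\sqrt{\|H+2\lambda I\|/\lambda}+6\Big).$$
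By part 1, the test in Step 1 succeeds once $16^i\ge\|H+2\lambda I\|/\lambda$. Since $\lambda\ge4\epsilon\rho\ge\epsilon^3$, this ratio is at most $2+\epsilon^{-1}+\|A\|^2\epsilon^{-3}$. This proves part 3. ∎

We can now bound the cost of the subroutine.

**Lemma 3.5.** *Apart from an iteration that declares a stationary point, a call to Reduce uses $O(\rho\epsilon^{-3/2}+\rho^{2/3}\epsilon^{-4/3})$ evaluations.*

*Proof.* By Lemmas 3.3 and 3.4, each such iteration decreases $\Phi$ by at least $\theta/C$ times its number of evaluations. Initially $\Phi\le\rho^2/2$. The total is thus $O(1+\rho^2/\theta)$, and $\rho^2/\theta=\rho/(\epsilon h)\ge1$. ∎

This leads to the upper bound.

**Theorem 3.6.** *Let $\Delta\ge\delta$ be such that, if phase 2 is reached, its initial objective value exceeds $\inf\{f(x):\|c(x)\|\le\delta\}$ by at most $\Delta$. Then Algorithm 1 stops within*
$$O\Big(\Delta\big(\epsilon^{-3/2}+\epsilon^{-4/3}\delta^{-1/3}\big)+(1+\|c(x_0)\|)\epsilon^{-3/2}+\log(2+\|DF(x_0)\|)\Big)$$
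*evaluations. If it stops in phase 1, its output satisfies $c\ne0$ and $\|J^Tc\|\le\epsilon\|c\|$. Otherwise its output passes (A). In particular,*
$$\mathcal K_A(\epsilon,\delta)=O(\epsilon^{-3/2}+\epsilon^{-4/3}\delta^{-1/3})\qquad\text{for }\epsilon^2\le\delta\le1.$$

*Proof.* In phase 1, the radius at least halves from one call to the next. Summing the bounds of Lemma 3.5 gives the second term.

In phase 2, the residual norm is at most $\delta/4$ before each change of target, and hence at most $\delta/2$ after it. After $j$ completed calls, $\|c\|\le\delta/4$ and $f$ has fallen by at least $(j-1)\delta/4$. There are thus $O(\Delta/\delta)$ calls, and Lemma 3.5 gives the first term.

Each accepted step has length at most one. In the final iteration, $\|A\|$ is therefore at most $\|DF(x_0)\|$ plus the number of earlier iterations. By Lemma 3.4(3), the cost of that iteration is within the stated bound. The properties of the output follow from Lemma 3.4(1). For problems in $\mathcal P(\delta)$, phase 1 is empty and we may take $\Delta=1$. ∎

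## 4. Lower Bounds

The hard problems contain a sequence of hidden directions that must be discovered one after another. Most links in the sequence are stored in quadratic constraints. A link stays invisible until the point or the multiplier has a component along it.

Fix a nondecreasing $C^\infty$ function $\psi$ with $\psi=0$ on $(-\infty,\frac12]$ and $\psi=1$ on $[1,\infty)$. Let $\Psi(t)=\int_0^t\psi$.

### 4.1. From chains to lower bounds

The variables are $z=(x,u)$, where $x$ and $u$ are matrices with $d$ rows and fixed numbers of columns. They are regarded as Euclidean vectors, and the starting point is $z=0$. Put $z^\sharp=(x,2u)$.

Let $U\in\mathbb R^{d\times\bar n}$ have orthonormal columns, each assigned a *level* in $\{1,\dots,K\}$. The matrices $U_{\le k}$ and $U_{\ge k}$ consist of the columns with the indicated levels.

**Definition 4.1.** Fix $\epsilon,\delta\in(0,1]$ and one of the tests. A *chain of length $K$ with constant $L\ge1$* is a family of problems $F_U=(f_U,c_U)$, for all $d\ge\bar n$ and all $U$, with
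$$c_U(z)=\sigma u-S_U(x,x),\qquad S_U(x,x')=U\,S(U^Tx,U^Tx'),$$
where $S$ is bilinear. The following must hold with $S$, $\sigma$, $C_0\ge0$, and $\gamma>0$ independent of $d$ and $U$.

- **(C1)** $F_U/L$ satisfies Assumption 1.1, $f_U(0)=0$, $\|DF_U(0)\|\le L$, and $\sigma\ge20\epsilon$.
- **(C2)** If $\|c_U(z)\|\le\delta$, then $f_U(z)\ge-1$ and $\langle\nabla f_U(z),z^\sharp\rangle\ge-C_0$.
- **(C3)** The three columns of $U$ associated with any nonzero coefficient of $S$ have levels differing by at most one. For each $k$ there is a smooth function $f^k$, determined by $U_{\le k}$, that agrees with $f_U$ near every $z$ with $\|U_{\ge k}^Tx\|\le\gamma$.
- **(C4)** If $\|U_{\ge K}^Tx\|\le\gamma$, then $z$ fails the test with tolerances $(6\epsilon,\delta)$.

Such a chain does not by itself resist randomization, because the Hessian at a random multiplier involves every link. We mask the links with a small random bilinear map $Z$. We also make the objective independent of $U$ far from the origin. Define $\hat F=(\hat f,\hat c)$ by
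$$\hat c(z)=c_U(z)-Z(x,x),\qquad\hat f(z)=\Big(1-\psi\Big(\frac{\|z\|^2}{2R^2}\Big)\Big)f_U(z)+\Gamma R^2\,\Psi\Big(\frac{\|z\|^2}{R^2}\Big).$$
The next lemma shows that these changes create no new solutions.

**Lemma 4.2.** *There are $\Gamma$ and $L'$ depending only on $L$, and $R,\zeta_0>0$ independent of $d$ and $U$, with the following properties whenever $\|Z\|\le\zeta_0$.*

1. *$\hat F/L'\in\mathcal P(\delta/L')$.*
2. *A point with $\|z\|\ge R$ or $\|U_{\ge K}^Tx\|\le\gamma$ fails the test for $\hat F$ with tolerances $(\epsilon,\delta)$.*

*Proof.* Take $R=(C_0+3)/\epsilon$. By (C1), for $\|z\|\ge1$ we have $|f_U|\le2L\|z\|^2$ and $\|\nabla f_U\|\le2L\|z\|$. For $\|z\|\ge R$, the gradient of the first term of $\hat f$ therefore has norm at most $\Gamma\|z\|/2$, where $\Gamma=CL\ge2$. The same estimates show that $D^2\hat F$ is bounded and Lipschitz with constants $CL$ when $\|Z\|\le1$.

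Put $z'=(x,u-Z(x,x)/\sigma)$, so that $c_U(z')=\hat c(z)$. Choose $\zeta_0\le1$ so small that the following hold for $\|z\|\le2R$. Replacing $z$ by $z'$ changes each of the two quantities in (C2) by at most one, and
$$\|\nabla f_U(z)-\nabla f_U(z')\|+\|D\hat c(z)-Dc_U(z')\|\le\epsilon.$$
Then $\hat f\ge-2$ wherever $\|\hat c\|\le\delta$. This proves part 1 with $L'=CL$.

For part 2, suppose that $z$ passes the test with $(y_0,y)$. Since $D\hat c(z)z^\sharp=2\hat c(z)$,
$$|y_0\langle\nabla\hat f(z),z^\sharp\rangle|\le2\epsilon\|z\|+2.\tag{4.1}$$

*Case 1: $\|z\|\ge R$.* Here $\langle\nabla\hat f,z^\sharp\rangle\ge\Gamma\|z\|^2$ and $\|\nabla\hat f\|\le3\Gamma\|z\|$. By (4.1), $|y_0|\Gamma\|z\|\le3\epsilon$. Thus $|y_0|\le1/2$ and $\|y_0\nabla\hat f\|\le9\epsilon$. The $u$ component of the test gives $\sigma\|y\|\le10\epsilon$, so $\|y\|\le1/2$. This contradicts $\|(y_0,y)\|=1$.

*Case 2: $\|z\|<R$ and $\|U_{\ge K}^Tx\|\le\gamma$.* Here $\nabla\hat f=\nabla f_U+\vartheta z$ with $\vartheta\ge0$, and $\vartheta>0$ only if $\|z\|>R/2$. If $|y_0|\vartheta\|z\|\le4\epsilon$, then $z'$ passes the test for $F_U$ with tolerances $(6\epsilon,\delta)$, contrary to (C4). Otherwise, the left side of (4.1) exceeds $4\epsilon\|z\|-C_0-1$. This gives $\|z\|<R/2$, again a contradiction. ∎

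We now show that the noise limits any algorithm to one level per evaluation. We use the chain rule for mutual information and two standard inequalities:

- $\mathbb E_PX\le\mathrm{KL}(P\|P')+\log\mathbb E_{P'}e^X$ (Donsker–Varadhan);
- $I(X;Y\mid W)\le\mathbb E\,\mathrm{KL}(P_{Y|X,W}\|P'_{Y|W})$ for any kernel $P'_{Y|W}$.

**Lemma 4.3.** *If a chain of length $K$ exists for a test, then the complexity of that test at tolerances $(\epsilon/L',\delta/L')$ is at least $K$.*

*Proof.* Let $d\ge2\bar n$ and choose $U$ uniformly at random. Independently, give $Z$ independent $N(0,\zeta^2/d)$ coefficients. By the usual net argument, a standard Gaussian $n_1\times n_2\times n_3$ tensor has expected operator norm at most $C\sqrt{n_1+n_2+n_3}$. We may therefore fix $\zeta>0$, independent of $d$, so that $\|Z\|\le\zeta_0$ with probability at least $0.9$.

Consider an algorithm that makes $K-1$ queries $(z_k,y_k)$ and outputs $z_K$, and fix its seed. Write $\mathcal Q=S_U+Z$. Let $\mathcal S_k$ be the span of all rank-one tensors whose output factor is one of $y_1,\dots,y_k$, or which have one of $x_1,\dots,x_k$ as an input factor. The constraint data in the first $k$ answers are determined by the orthogonal projection of $\mathcal Q$ onto $\mathcal S_k$.

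We analyze a modified oracle. Its $k$th answer consists of this projection together with the objective data computed with $f^k$ in place of $f_U$. Let $\mathcal T_k$ denote the first $k$ answers, and put
$$I_k=I(U;\mathcal T_k\mid U_{\le k}),\qquad I_0=0.$$

*Step 1: little information implies small overlap.* We claim that every unit vector $v$ determined by $\mathcal T_{k-1}$, in the space of $x$ or of $y$, satisfies
$$\mathbb E\|U_{\ge k}^Tv\|^2\le8(I_{k-1}+\bar n)/d.\tag{4.2}$$
Let $X$ be the squared length of the projection of a fixed unit vector onto a uniformly random $m$-dimensional subspace of $\mathbb R^D$. The product of $X$ and an independent $\chi^2_D$ variable is a $\chi^2_m$ variable. Jensen's inequality then gives $\mathbb Ee^{DX/4}\le2^{m/2}$.

Given $U_{\le k-1}$, the columns $U_{\ge k}$ are uniform in a space of dimension $D\ge d/2$. Consider the law under which $U$ and $\mathcal T_{k-1}$ are conditionally independent given $U_{\le k-1}$. Under this law, convexity over the columns of $v$ gives
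$$\mathbb E\exp\big(d\|U_{\ge k}^Tv\|^2/8\big)\le2^{\bar n/2}.$$
The divergence of the true law from this one is $I_{k-1}$. The Donsker–Varadhan inequality now proves (4.2).

*Step 2: small overlap implies little new information.* Let $\Pi_k$ be the projector onto the orthogonal complement of $\mathcal S_{k-1}$ in $\mathcal S_k$. Given $U$ and $\mathcal T_{k-1}$, the part of $Z$ orthogonal to $\mathcal S_{k-1}$ has not been observed and keeps its Gaussian law. Hence $\Pi_k\mathcal Q$ is Gaussian with mean $\Pi_kS_U$ and covariance $(\zeta^2/d)\Pi_k$. The new objective data are determined by $\mathcal T_{k-1}$ and $U_{\le k}$.

Let $S_U^k$ consist of the terms of $S_U$ that involve only $U_{\le k}$. The chain rule gives $I(U;\mathcal T_{k-1}\mid U_{\le k})\le I_{k-1}$. Comparison with the Gaussian of mean $\Pi_kS_U^k$ then gives
$$I_k\le I_{k-1}+\frac d{2\zeta^2}\,\mathbb E\|\Pi_k(S_U-S_U^k)\|_F^2.$$
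By (C3), every term of $S_U-S_U^k$ involves only $U_{\ge k}$. The space $\mathcal S_k$ is a sum of three subspaces with commuting projectors, one for each tensor factor. Therefore
$$\|\Pi_k(S_U-S_U^k)\|_F^2\le\|S\|_F^2\sum_v\|U_{\ge k}^Tv\|^2.$$
Here $v$ runs once through an orthonormal basis of $\operatorname{span}\{y_1,\dots,y_k\}$ and twice through one of $\operatorname{span}\{x_1,\dots,x_k\}$. These vectors are determined by $\mathcal T_{k-1}$, so (4.2) yields
$$I_k\le I_{k-1}+12k\|S\|_F^2\,\zeta^{-2}(I_{k-1}+\bar n).$$

*Step 3: conclusion.* The numbers $I_0,\dots,I_{K-1}$ are thus bounded independently of $d$ and of the seed. By (4.2) and Markov's inequality, for large $d$ the following event has probability at least $0.9$: for every $k\le K$, either $\|z_k\|>2R$ or $\|U_{\ge k}^Tx_k\|\le\gamma$.

On this event, (C3) and the definition of $\hat f$ show that the modified oracle supplies the true answers. If also $\|Z\|\le\zeta_0$, then Lemma 4.2 shows that the scaled problem belongs to the class and that $z_K$ fails the test. Both events hold together with probability at least $0.8$. Averaging over the seed gives one admissible problem on which the algorithm fails with probability at least $0.8$. ∎

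The singular values of $D\hat c$ are at least $\sigma\ge20\epsilon$ everywhere. The lower bounds therefore persist if an algorithm may also stop at an infeasible point with $\|J^Tc\|\le\epsilon\|c\|$.

Both chains below consist of blocks $b=1,\dots,B$, each with its own columns $U_b$ of $U$. Block $b$ has a scalar switch $\alpha_b$ and the weight
$$W_b=\psi(\alpha_{b-1})\big(1-\psi(\alpha_b-1)\big),\qquad\alpha_0=1.$$
If $\alpha_B<1$, then the first block with $\alpha_b<1$ has $W_b=1$. We call it the *front block*. Switching off finished blocks keeps the multipliers small, which matters because the tests normalize them.

### 4.2. Lower bound for test (A)

We first construct a problem in scaled variables. Block $b$ has columns $x_b,a_b$ of $x$, columns $u_b,w_b$ of $u$, and $2n$ columns $U_b$. Its first $n$ columns have levels $(b-1)(n+1)+j$ for $j=1,\dots,n$. Its other $n$ columns all have level $b(n+1)$. Thus $K=B(n+1)$.

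Within the block, put
$$z_b=(x_b,u_b,w_b),\qquad\xi=U_b^Tx_b,\qquad m_b=\frac1n\sum_{j>n}\xi_j,\qquad\alpha_b=\frac{(U_b^Ta_b)_{2n}}{\sqrt n}.$$
Let $v_j=\xi_j+\xi_{j+1}$ for $1\le j<2n$, let $v_0=v_{2n}=0$, and let $p_j(\xi)=v_{j-1}^2+v_j^2$. Then $p$ is the gradient of $\frac13\sum_jv_j^3$. With $\ell(\alpha)=2+\arctan\alpha$, define
$$\tilde c_b=\big(u_b-U_b\,p(\xi),\ \ w_b-U_b(\xi\circ\xi)\big),$$
$$E_b=-\langle x_b,u_b\rangle+\tfrac1{64}\|w_b\|^2+\tfrac1{16}\|x_b\|^2-\xi_1-n\psi(m_b)\ell(\alpha_b).$$
On the feasible set, the cubic term $-\sum_jv_j^3$ in $E_b$ raises the coordinates $\xi_j$ one after another.

We record some bounds. One has $|E_b|\le6\max\{\|z_b\|^2,n\}$. There are also absolute constants $c_1\in(0,1]$ and $C_1\ge2$ such that $\|\nabla_{z_b}E_b\|\le C_1\max\{\|z_b\|,\sqrt n\}$ and, with $z_b^\sharp=(x_b,2u_b,2w_b)$,
$$\langle\nabla_{z_b}E_b,z_b^\sharp\rangle\ge2c_1\|z_b\|^2-C_1n\qquad\text{if }\|\tilde c_b\|\le\sqrt n.\tag{4.3}$$
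Indeed, the left side of (4.3) is at least
$$-3\langle x_b,u_b\rangle+\tfrac1{16}\|w_b\|^2+\tfrac18\|x_b\|^2-\|x_b\|-Cn.$$
The bound on $\tilde c_b$ and Hölder's inequality give
$$\|u_b\|\le8\|w_b\|+9\sqrt n,\qquad\langle x_b,u_b\rangle\le8(2n)^{1/4}(\|w_b\|+\sqrt n)^{3/2}+\sqrt n\,\|x_b\|.$$
Young's inequality then proves (4.3).

Set $\Lambda=(4C_1/c_1)^2$ and $\chi_b=1-\psi(\|z_b\|^2/(2\Lambda n))$, so that $|\chi_bE_b|\le12\Lambda n$. The objective is
$$\tilde f=\sum_b\Big[6(1-\chi_b)\|z_b\|^2+\chi_bW_bE_b-12\Lambda n\big(\psi(\alpha_b)+\psi(\alpha_b-1)\big)+n\Psi(-\alpha_b)\Big].$$
The derivative of the third term dominates the contributions from differentiating $W_b$ and $W_{b+1}$. Hence
$$-\partial\tilde f/\partial\alpha_b\ge n\chi_bW_b\psi(m_b)\ell'(\alpha_b)+n\psi(-\alpha_b).\tag{4.4}$$

The following lemma rules out approximate stationary points before the last switch has moved.

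**Lemma 4.4.** *There is an absolute constant $\tau>0$ with the following property. Suppose that $\alpha_B<1$, $y_0^2+\|y\|^2/n=1$, and $\tilde c(z)=\nu y$ with $0\le\nu\le1/32$. Then $G=y_0\nabla\tilde f+D\tilde c^Ty$ satisfies $\|G\|\ge\tau$.*

*Proof.* Let $G_b$ and $y_b$ be the parts belonging to block $b$. It suffices to prove, for every $b$, that
$$|y_0|W_b\le C\|G_b\|\qquad\text{and}\qquad\|y_b\|\le C\sqrt n\,\|G_b\|.\tag{4.5}$$
The front block then gives $|y_0|\le C\|G\|$, and so $1=y_0^2+\|y\|^2/n\le C\|G\|^2$.

Note that $\|\tilde c\|\le\sqrt n$. Also, the $(u_b,w_b)$ components of $G$ give
$$\|y_b\|\le|y_0|\,\|\nabla_{z_b}\tilde f\|+\|G_b\|.\tag{4.6}$$

*Case 1: $\|z_b\|^2\ge\Lambda n$.* Since $6\|z_b\|^2\ge|E_b|$, we have
$$\nabla_{z_b}\tilde f=2\vartheta z_b+\chi_bW_b\nabla_{z_b}E_b\qquad\text{with }\vartheta\ge6(1-\chi_b).$$
Put $\omega=\vartheta+\chi_bW_b\ge W_b$. By (4.3),
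$$\langle\nabla_{z_b}\tilde f,z_b^\sharp\rangle\ge c_1\omega\|z_b\|^2,\qquad\|\nabla_{z_b}\tilde f\|\le C_1\omega\|z_b\|.\tag{4.7}$$
The derivative of $\tilde c_b$ along $z_b^\sharp$ is $2\tilde c_b$. Pairing $G_b$ with $z_b^\sharp$ and using (4.6) gives
$$c_1|y_0|\omega\|z_b\|^2\le2\|z_b\|\|G_b\|+2\sqrt n\big(C_1|y_0|\omega\|z_b\|+\|G_b\|\big).$$
As $2C_1\sqrt n\le c_1\|z_b\|/2$, we obtain $|y_0|\omega\|z_b\|\le8\|G_b\|/c_1$. Together with (4.6) and (4.7), this proves (4.5).

*Case 2: $\|z_b\|^2<\Lambda n$.* Now $\chi_b=1$. Put $\omega=y_0W_b$. By (4.6), it suffices to show that $\|G_b\|\ge\tau_0|\omega|$ with $\tau_0=1/200$. Suppose otherwise.

Let $y'$ and $y''$ be the two parts of $y_b$, each multiplied by $U_b^T/\omega$. Let $\bar u=U_b^Tu_b$, $\bar w=U_b^Tw_b$, and $\nu'=\nu\omega$. There are vectors $e,e',e''$ with entries at most $\tau_0$ in magnitude such that
$$y'=\xi+e,\qquad y''=-\tfrac1{32}\bar w+e',\qquad\tfrac18\xi-\bar u-\pi-Dp(\xi)y'-2\xi\circ y''=e''.$$
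The vector $\pi\ge0$ comes from the last two terms of $E_b$ and has $\pi_1=1$. The condition $\tilde c=\nu y$ gives
$$\bar u=p(\xi)+\nu'y',\qquad\bar w=\xi\circ\xi+\nu'y''.$$
Hence $y''=(32e'-\xi\circ\xi)/(32+\nu')$. We also have $Dp(\xi)\xi=2p(\xi)$ and
$$|(Dp(\xi)e)_j|\le4\tau_0(|v_{j-1}|+|v_j|)\le p_j+8\tau_0^2.$$
Substitution yields, for every $j$,
$$2p_j+\pi_j-\tfrac1{100}\le\mu_j\xi_j+\beta\xi_j^3,\tag{4.8}$$
where
$$\beta=\frac2{32+\nu'}\in(0,\tfrac18],\qquad\mu_j=\frac18-\nu'-\frac{64e'_j}{32+\nu'}\in[\tfrac1{16},\tfrac3{16}].$$

If $\xi_j\le-1/2$, then the right side of (4.8) is at most $-1/32$, which is impossible. If $\xi_j<1$, then the right side is below $5/16$. Since $\pi_1=1$, this forces $\xi_1\ge1$. If $\xi_{j-1}\ge1$, then $v_{j-1}>1/2$ and $2p_j>1/2$, which forces $\xi_j\ge1$. By induction, $m_b\ge1$.

Since $W_b>0$, we have $\alpha_b<2$. Now $\ell'\ge1/5$ on $[-1,2]$, and $\psi(-\alpha)=1$ for $\alpha\le-1$. Thus (4.4) gives $-\partial\tilde f/\partial\alpha_b\ge nW_b/5$. The $a_b$ component of $G$ then has norm at least $\sqrt n\,|\omega|/5$, a contradiction. ∎

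It remains to choose the scales.

**Theorem 4.5.** *There is an absolute constant $c>0$ such that*
$$\mathcal K_A(\epsilon,\delta)=\Omega(\epsilon^{-4/3}\delta^{-1/3})\qquad\text{for }\epsilon\le\delta\le c.$$
*Consequently, $\mathcal K_A(\epsilon,\delta)=\Theta(\epsilon^{-4/3}\delta^{-1/3})$ for small $\epsilon$ and $\epsilon\le\delta\le\sqrt\epsilon$.*

*Proof.* Set
$$\eta=\max\{20,7/\tau\}\,\epsilon,\qquad n=\big\lceil(32\delta/\eta^2)^{2/3}\big\rceil,\qquad h=\eta\sqrt n,\qquad B=\Big\lfloor\frac1{3600\Lambda\delta}\Big\rfloor,$$
and define $f_U(z)=\eta h\tilde f(z/h)$ and $c_U(z)=h^2\tilde c(z/h)$. For small $c$ we have $32\delta\le\eta hn\le100\delta$. We verify Definition 4.1 with $\sigma=h$ and $\gamma=h/4$.

*(C1).* Each summand of $\tilde f$ is $n$ times a function of $(z_b,a_b,a_{b-1})/\sqrt n$ whose second and third derivatives are bounded by absolute constants. Each variable occurs in at most two summands. Therefore
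$$\|D^2f_U\|\le C\eta/h\le C,\qquad\|D^3f_U\|\le\frac{C\eta}{h^2\sqrt n}\le\frac{C\eta}\delta\le C.$$
The map $c_U$ is quadratic with $\|D^2c_U\|\le C$. Also $f_U(0)=0$ and $\|DF_U(0)\|\le\eta+h$. Thus $L$ is an absolute constant.

*(C2).* Everywhere, $f_U\ge-36\Lambda\,\eta hnB\ge-1$. Where $\|c_U\|\le\delta$, the contribution of $z_b$ to the derivative along $z^\sharp$ is nonnegative in Case 1 above, by (4.7), and bounded in Case 2. The contribution $\alpha_b\,\partial\tilde f/\partial\alpha_b$ is nonnegative for $\alpha_b\le0$ and bounded for $\alpha_b\ge0$.

*(C3).* Each monomial of the constraints couples only equal or adjacent columns. In the objective, the first column of block $b$ is multiplied by $\psi(\alpha_{b-1})$. Its last $n$ columns have no effect while $|m_b|$ and $|\alpha_b|$ are below $1/2$. No other column occurs. We may thus obtain $f^k$ by replacing the columns above level $k$ by zero.

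*(C4).* Suppose that a point passes (A) with $(y_0,y)$, $s$, and tolerance $6\epsilon$. In scaled variables, $\tilde y=\sqrt n\,y$ satisfies $\tilde c=\nu\tilde y$ with $\nu=s/(\eta hn)\le1/32$, and
$$\|y_0\nabla\tilde f+D\tilde c^T\tilde y\|\le6\epsilon/\eta<\tau.$$
Lemma 4.4 implies $\alpha_B\ge1$, so $\|U_{\ge K}^Tx\|>\gamma$.

The chain has length $B(n+1)=\Omega(\epsilon^{-4/3}\delta^{-1/3})$. Apply this construction with $(L'\epsilon,L'\delta)$ in place of $(\epsilon,\delta)$, and use Lemma 4.3. The matching upper bound is Theorem 3.6. ∎

### 4.3. Lower bound for test (B)

The proof of Lemma 4.4 uses the relation between $c$ and $y$. Test (B) imposes no such relation, so a different chain is needed. We use constraints that are invariant under a hidden translation. No multiplier can cancel the slope of the objective in that direction.

Let $\epsilon\le\delta\le c\sqrt\epsilon$ with $c$ small, and set
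$$\eta=\sigma=10^4\epsilon,\quad h=\sqrt\epsilon,\quad n=\Big\lfloor\Big(\frac{h^3}{8\eta\delta}\Big)^{1/5}\Big\rfloor,\quad\mu=\frac{\eta n^5}{h^3}\le\frac1{8\delta},\quad B=\Big\lfloor\frac1{40\eta h}\Big\rfloor.$$
Block $b$ has one column $x_b$ of $x$, one column $u_b$ of $u$, and $n+1$ columns $U_b$. The columns of $U$ have distinct consecutive levels, so $K=B(n+1)$.

Within a block, write $(\xi_0,\dots,\xi_n)=U_b^Tx_b/h$. Put $p_b=\xi_0$ and $\alpha_b=\xi_n$. Define
$$v=(1,n^{-1/2},\dots,n^{-1/2},1),\qquad s_j=\frac{\xi_{j-1}}{v_{j-1}}-\frac{\xi_j}{v_j},\qquad q_b=\frac1n(0,s_1^2,\dots,s_n^2).$$
Then $\|v\|\le2$, and $q_b$ is invariant under translation of $\xi$ along $v$. Hölder's inequality gives
$$(p_b-\alpha_b)^4\le\Big(\sum_j|s_j|\Big)^4\le n^5\|q_b\|^2.\tag{4.9}$$

In this subsection, let $\ell(t)=\int_0^t(1-\psi(|s|/10))\,ds$. Thus $|\ell|\le10$, $0\le\ell'\le1$, and $\ell'=1$ on $[-5,5]$. With $t_b=p_b-\Psi(\alpha_b-2)$, define
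$$f_0=\sum_b\Big[-t_b+(1-W_b)\ell(t_b)-10\big(\psi(\alpha_b)+\psi(\alpha_b-1)\big)\Big],$$
$$f_U=\eta hf_0+\tfrac\mu2\|\sigma u\|^2,\qquad(c_U)_b=\sigma u_b-h^2U_bq_b.$$

Let $P_b=-\partial f_0/\partial p_b$, and let $T_b=P_b-\partial f_0/\partial\alpha_b$ be the rate at which $f_0$ decreases along $v$. The next lemma compares these two slopes.

**Lemma 4.6.** *One has $0\le P_b\le1$, $T_b\ge0$, and*
$$P_b\le T_b+\mathbf 1\{|p_b-\alpha_b|\ge2\}.$$
*In the front block, $T_b\ge1$.*

*Proof.* Differentiation gives $P_b=1-(1-W_b)\ell'(t_b)$ and
$$\partial f_0/\partial\alpha_b=\psi(\alpha_b-2)P_b-N_b,\qquad0\le N_b\le20\big(\psi'(\alpha_b)+\psi'(\alpha_b-1)\big).\tag{4.10}$$
Hence $T_b\ge0$ always, and $T_b\ge P_b$ if $\alpha_b\le5/2$. In the front block, $P_b=1$. If $\alpha_b>5/2$, then $W_b=0$ and $|t_b-(p_b-\alpha_b)|\le3$. In that case $P_b>0$ requires $|t_b|>5$, and so $|p_b-\alpha_b|>2$. ∎

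We can now prove the second lower bound.

**Theorem 4.7.** *There is an absolute constant $c>0$ such that*
$$\mathcal K_B(\epsilon,\delta)=\Omega(\epsilon^{-7/5}\delta^{-1/5})\qquad\text{for }\epsilon\le\delta\le c\sqrt\epsilon.$$

*Proof.* We verify Definition 4.1 with $\gamma=h/4$. Let $q$ collect the vectors $q_b$.

*(C1).* The second and third derivatives of $f_0$ in the scaled variables are bounded by absolute constants. So are $\eta/h$, $\eta/h^2$, and $\mu\sigma^2$. The map $\xi\mapsto s/\sqrt n$ has norm at most two, so $\|D^2c_U\|\le8$. The conditions at the origin are immediate.

*(C2).* If $\|c_U\|\le\delta$, then (4.9) gives
$$\mu\|\sigma u\|^2\ge\tfrac12\eta h\sum_b(p_b-\alpha_b)^4-\mu\delta^2.\tag{4.11}$$
Since $t_b\le p_b-\alpha_b+3$, the $b$th summand of $f_0$ is at least $-(p_b-\alpha_b)-33$. Thus $f_U\ge-34\eta hB-\delta/16\ge-1$. By (4.10),
$$p_b\frac{\partial f_0}{\partial p_b}+\alpha_b\frac{\partial f_0}{\partial\alpha_b}\ge-|p_b-\alpha_b|-C.$$
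Together with (4.11), this bounds the derivative along $z^\sharp$ from below.

*(C3).* The constraints couple only equal or adjacent columns. The objective is locally independent of $\alpha_b$ when $\alpha_b<1/2$. Its $b$th summand vanishes locally if in addition $\alpha_{b-1}<1/2$ and $|p_b|<5$. We may again obtain $f^k$ by replacing the later columns by zero.

*(C4).* Suppose that $\alpha_B<1$, that $\|c_U\|\le\delta$, and that a unit vector $(y_0,y)$ gives a residual $G$ with $\|G\|\le6\epsilon$. Multiplying the $x_b$ component of $G$ by $U_b^T$ gives
$$g_b=y_0\eta\nabla_\xi f_0-h\,Dq_b^TU_b^Ty_b.$$
Since $Dq_b\,v=0$,
$$|y_0|\eta T_b\le2\|g_b\|.\tag{4.12}$$
The front block therefore gives $|y_0|\le1/8$.

The $u$ component of $G$ gives
$$y_b=-y_0\mu h^2U_bq_b+y_b^\circ,\qquad\|y^\circ\|\le\mu\delta+6\epsilon/\sigma\le\tfrac14.$$
As $(y_0,y)$ is a unit vector, $Y:=|y_0|\mu h^2\|q\|\ge5/8$. In particular, $\|q\|\ge1/(\mu h^2)$.

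In each block, let $w_b=\xi-\alpha_bv$. Its first entry is $p_b-\alpha_b$, its last entry is zero, and $Dq_b\,w_b=2q_b$. By (4.9),
$$\|w_b\|^2\le2\Big(\sum_j|s_j|\Big)^2\le2n^{5/2}\|q_b\|,\qquad\text{so}\qquad\|w\|^2\le2(n^5B)^{1/2}\|q\|.$$
Pairing $g_b$ with $w_b$ and summing over the blocks gives
$$2hY\|q\|\le\|G\|\|w\|+\tfrac12h\|q\|+|y_0|\eta\sum_bP_b|p_b-\alpha_b|.$$
By Lemma 4.6, (4.12), and (4.9), the last term is at most
$$2\|G\|\|w\|+\tfrac18|y_0|\eta n^5\|q\|^2=2\|G\|\|w\|+\tfrac18hY\|q\|.$$
Using $n^5B\le\mu h^2/\eta^2$ and $\epsilon\mu\le1$, we conclude that
$$\frac12<\frac{15}8Y-\frac12\le\frac{18\epsilon\|w\|}{h\|q\|}\le26\epsilon\,(n^5B)^{1/4}\mu^{1/2}\le0.26\,(\epsilon\mu)^{3/4}<\frac12.$$
This contradiction proves (C4).

The chain has length $B(n+1)=\Omega(\epsilon^{-7/5}\delta^{-1/5})$. Lemma 4.3, with the tolerances rescaled as before, completes the proof. ∎

Our results combine to locate the exact point at which constraints begin to increase the complexity.

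**Corollary 4.8.** *As $\epsilon\to0$,*
$$\mathcal K_A(\epsilon,\epsilon)=\Theta(\epsilon^{-5/3}),\qquad\mathcal K_B(\epsilon,\epsilon)=\Omega(\epsilon^{-8/5}).$$
*For either test and any fixed $a>0$, the complexity with $\delta=\epsilon^a$ is $O(\epsilon^{-3/2})$ if and only if $a\le1/2$.*

*Proof.* The displayed bounds follow from Theorems 4.5 and 4.7. For $a\le1/2$, apply Theorem 3.6. For $1/2<a\le1$, Theorem 4.7 gives the exponent $(7+a)/5>3/2$. For $a>1$, use monotonicity in $\delta$. ∎

## 5. Conclusion

The optimal evaluation complexity of the termination test of [5, 6] has been determined for Lagrangian Hessian methods when $\epsilon\le\delta\le\sqrt\epsilon$. With equal tolerances, the previous exponent $2$ improves to $5/3$, and no further improvement is possible. Even with randomization and a free choice of multiplier, these methods cannot attain the unconstrained exponent $3/2$ at those tolerances.

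The results have limits. Algorithm 1 uses the Lipschitz constants and exact arithmetic, and it has not been tested numerically. The lower bounds use problems of very large dimension, so they concern dimension-independent guarantees. They do not cover methods that obtain every individual constraint Hessian in one evaluation, such as tensor-Newton methods [8].

Two questions remain open here. The exponent for test (B) at $\delta=\epsilon$ is only shown to lie in $[8/5,5/3]$. The sharpness of Theorem 3.6 for $\delta$ much smaller than $\epsilon$ is also not settled.
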